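\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,theorem,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cH}{\mathcal{H}}
\allowdisplaybreaks

\begin{document}

\title{Linear MDS Coded Prefetching Asymptotically Closes $1/(2\pi)$ of the Gap Between the Uncoded Decentralized and Centralized Rates for $N\geq K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, for a large number of users, how far the decentralized caching scheme of Wei and Ulukus can be improved without changing its prefetching, in which each user stores random symbols of maximum distance separable (MDS) coded files. We consider $K\to\infty$ users, $N\geq K$ files and a fixed cache fraction $\mu=M/N\in(0,1)$. With uncoded prefetching, the coding gain is $K\mu+o(1)$ in the decentralized setting and $K\mu+1+o(1)$ in the centralized setting. We show that the best gain over all linear MDS codes, all code rates and all delivery schemes, linear or not, is $K\mu+\frac{1}{2\pi}+o(1)$. It is attained by a new delivery scheme, using a Reed--Solomon code over a very large field with redundancy of order $1/\sqrt K$. The original delivery scheme attains only $K\mu+o(1)$ at its best code rate.
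\end{abstract}

\section{Introduction}

Consider a server that holds $N$ files and broadcasts to users who can each store $M$ files. The caches are filled in a placement phase, before any request is known. In a later delivery phase, $K$ users ask for one file each, and the server sends a single message from which all of them decode. The length of this message, measured in files, is the rate $R$. With $\mu=M/N$, serving the users one at a time costs $K(1-\mu)$. The ratio $K(1-\mu)/R$ is referred to as the \textit{coding gain}.

Reference \cite{maddah2014} introduces this network and achieves the gain $K\mu+1$, for integer $K\mu$, by coordinating the caches. This is \textit{centralized coded caching}. In \textit{decentralized coded caching} \cite{maddah2015}, the users store independently chosen bits, and the gain is $K\mu+o(1)$ for fixed $\mu$ and large $K$. For $N\geq K$, both schemes are optimal under uncoded prefetching in their respective settings \cite{wan2016,yu2018}. The two rates differ by a factor of at most $1.5$, which tends to $1$ as $K$ grows \cite{yan2016}. Thus, in a large network, coordination is worth one unit of coding gain.

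Reference \cite{wei2018} recovers part of this loss by coding within each file. A file of $F$ symbols is encoded with an $(rF,F)$ MDS code, the users store random coded symbols, and the server omits the messages that serve the fewest users. Erasure coded prefetching is also proposed in \cite{reis2018}. Prefetching of other kinds can remove the loss entirely. This is shown for three users in \cite{reis2019}. In the related hotplug model, where caches are designed but some users are offline, it is shown for small and large caches in \cite{ma2022,ma2024}, and for all cache sizes in \cite{tuninetti2026} through Reed--Muller codes.

These results leave open what the prefetching of \cite{wei2018} is capable of. The delivery in \cite{wei2018} uses the code only in the final decoding step, and comes with no converse. General converses such as those in \cite{yu2019} also hold for centralized schemes, and therefore cannot separate this prefetching from the centralized rate.

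In this work, we answer this question for $N\geq K$, fixed $\mu\in(0,1)$ and $K\to\infty$. The best coding gain over all $r\geq1$, all linear MDS codes and all delivery schemes is
\begin{align}
K\mu+\frac{1}{2\pi}+o(1),
\end{align}
and it is attained at $r=1+\sqrt{(1-\mu)/(2\pi K\mu)}$. We also determine the best gain for every other scaling of $r$. The delivery in \cite{wei2018} closes only an exponentially small part of the gap, so a new delivery is needed. Ours uses the code to compress the broadcast itself. It requires a very large field, and is meant to establish the limit rather than to be implemented. The converse holds over every finite field and allows nonlinear delivery.

\section{System Model and Background}

The files $W_1,\dots,W_N$ are independent and uniform, and each consists of $F$ symbols. Entropies and logarithms of cardinalities are measured in symbols. Each file is encoded into $n=rF$ symbols with a linear MDS code, so that any $F$ coded symbols determine the file. We use linearity only in the sense that the codewords form an additive group; in particular, array codes are included. The alphabet may depend on $F$. We ignore the rounding of quantities that grow with $F$, and write $[K]=\{1,\dots,K\}$.

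The placement phase is that of \cite{wei2018}. For each file, user $k$ stores a uniformly random set of $\mu F$ coded symbols in its cache $Z_k$, independently over users and files, where $0<\mu<1$. In the delivery phase, the cached positions and the requests $d_1,\dots,d_K$ of the $K$ active users are known to all. The server sends an arbitrary message $X$ of $RF$ symbols. The rate $R$ is achievable if, for some sequence of codes and for all requests, the probability of a decoding error over the files and the placement vanishes as $F\to\infty$. We denote the infimum of the achievable rates by $R^*(M,N,K,r)$, or simply $R^*$.

Throughout the paper, we let
\begin{align}
\delta=r-1,\qquad q=\frac{\mu}{r},\qquad m=\frac{1-q}{q}.
\end{align}
We let $B_s$ be binomial with parameters $s$ and $q$, and put $B=B_K$ and $Y=B/K$. We write $\E[U;\mathcal{E}]$ for the mean of $U$ times the indicator of the event $\mathcal{E}$. With high probability, the number of coded symbols of a file that are cached by exactly the users in $A\subset[K]$ is $y_AF+o(F)$, where
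\begin{align}
y_A=rq^{|A|}(1-q)^{K-|A|}.
\end{align}
We call these symbols subfile $A$. Note that $y_{A\setminus\{k\}}=my_A$ for $k\in A$.

For $N\geq K$, the optimal rates with uncoded prefetching are \cite{yu2018}
\begin{align}
R_{\mathrm{u,dec}}&=\frac{1-\mu}{\mu}\left(1-(1-\mu)^K\right),\\
R_{\mathrm{u,cen}}&=\frac{K(1-\mu)}{K\mu+1},
\end{align}
where the latter is interpolated linearly between integer values of $K\mu$.

The delivery in \cite{wei2018} sends, for each set $A$, the sum over $k\in A$ of subfile $A\setminus\{k\}$ of $W_{d_k}$. It starts from the largest sets, and stops when every user has $F$ symbols. For $N\geq K$, its rate \cite[Theorem 1]{wei2018} can be written as
\begin{align}\label{wu}
R_{\mathrm{dec}}=mr\,\E[\chi(B)],\quad\text{with}\quad mr\,\E[Y\chi(B)]=1-\mu,
\end{align}
where $\chi(j)\in[0,1]$ is the fraction sent of each sum with $|A|=j$.

\section{Delivery through Permuted Codewords}

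We first explain the idea with two examples. Suppose that the code has the following symmetry: for every permutation $\sigma$ of the positions, there is an invertible map $T_\sigma$ on symbols such that moving the symbols of a codeword by $\sigma$, and applying $T_\sigma$ to each of them, gives another codeword. We call it a \textit{permuted codeword}. We show below that a Reed--Solomon code can have this symmetry up to a negligible loss.

\begin{example}
\normalfont Let $\mu=\frac12$ and $r=2$. Pair each position cached by user $k$ with a position that is not cached by user $k$, but is cached by the same set of other users. Let $\sigma_k$ swap the positions in each pair. The server permutes the codeword of $W_{d_k}$ by $\sigma_k$, and adds up the $K$ results. The sum is a codeword, and hence $F$ symbols describe it.

User $k$ looks at the sum in the positions that it caches. For $k'\neq k$, the permutation $\sigma_{k'}$ maps this set of positions to itself, so the user can cancel the term of user $k'$. What remains is $F/2$ new symbols of its own file, which is enough. The rate is $1$ for every $K$, whereas \eqref{wu} tends to $2$. \QEDA
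\end{example}

This only matches $\frac{1-\mu}{\mu}$. To go below it, we combine permuted codewords with those sums of subfiles that serve many users.

\begin{example}\label{ex2}
\normalfont Let $K=8$, $\mu=0.6$ and $r=1.2$, so that $q=\frac12$. Each user lacks $0.6F$ coded symbols and needs $0.4F$ of them. With sums of permuted codewords of total rate $\frac13$, the server gives each user one third of every subfile that it lacks, i.e., $0.2F$ symbols. It then sends sums of the remaining two thirds for all sets $A$ with $|A|\geq5$. This gives each user another $0.2F$ symbols, at rate $\frac23\cdot\frac65\cdot\frac{93}{256}$. The total is $\frac{599}{960}\approx0.624$. In comparison, \eqref{wu} gives $\frac{407}{640}\approx0.636$, and $R_{\mathrm{u,dec}}\approx0.666$. \QEDA
\end{example}

We now construct the code. The use of evaluation points of distinct prime degrees is borrowed from \cite{tamo2017}, and the use of nearly invariant sets of monomials from \cite{cadambe2008}. Let $\mathbb{F}_0$ be the field with $2^F$ elements. By the prime number theorem, there is an integer $P\geq n^2F$ such that $[P,(1+n^{-2})P]$ contains $n$ distinct primes $p_1,\dots,p_n$. Let $\alpha_i$ have degree $p_i$ over $\mathbb{F}_0$. The monomials $\prod_i\alpha_i^{e_i}$ with $0\leq e_i<p_i$ form a basis of $\mathbb{F}_1=\mathbb{F}_0(\alpha_1,\dots,\alpha_n)$ over $\mathbb{F}_0$.

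The alphabet is the extension of $\mathbb{F}_1$ of degree $F!$. A file is a polynomial of degree less than $F$, and its coded symbols are its values at $\alpha_1,\dots,\alpha_n$. In a basis over $\mathbb{F}_1$, the file splits into $F!$ polynomials over $\mathbb{F}_1$, which we call \textit{layers}. A coded symbol consists of the values of all layers at one point.

The server begins the delivery with two steps of negligible rate. First, for each coefficient of each layer of the requested files, it sends the coordinates at all monomials with some exponent at least $P-F$. The fraction of such monomials is at most $1-\big(\frac{1-n^{-2}}{1+n^{-2}}\big)^n\leq\frac2n$. Everyone subtracts these parts. Afterwards, evaluating a layer $w$ at any $\alpha_i$ produces only exponents below $P$. On the span of the monomials with exponents below $P$, let $T_\sigma$ be the $\mathbb{F}_0$-linear bijection that replaces each $\alpha_i$ by $\alpha_{\sigma(i)}$. Applying it to the coefficients of $w$, we have
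\begin{align}\label{sym}
(T_\sigma w)(\alpha_{\sigma(i)})=T_\sigma\big(w(\alpha_i)\big).
\end{align}

Second, fix a partition of $[n]$ into sets $C_A$, $A\subset[K]$, of sizes $y_AF+O(1)$. With high probability, for each requested file, some permutation $\pi$ moves subfile $A$ onto $C_A$ for all $A$, except for $o(F)$ positions. The server sends the symbols at these positions, and replaces each layer $w$ by $T_\pi w$. By \eqref{sym}, user $k$ now knows all requested files at the positions in $C_A$ whenever $k\in A$.

The rest of the delivery is given in Algorithm~\ref{alg}. Its parameters are a threshold $c$ and a fraction $f$ with $(1-f)m=h/g$ for integers $g\geq1$ and $h\geq0$. The $h\times g$ matrix $(\kappa_{a,b})$ is a Cauchy matrix over $\mathbb{F}_0$, so all its square submatrices are invertible. Line 2 leaves $fmy_AF+O(1)$ positions of $C_{A\setminus\{k\}}$ outside the cells of user $k$, and line 9 uses these positions. Example~\ref{ex2} has $c=5$, $f=\frac23$, $g=3$ and $h=1$.

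\begin{algorithm}
\caption{Delivery through permuted codewords}\label{alg}
\begin{algorithmic}[1]
\For{$k\in[K]$}
\State for each $A\ni k$, form as many disjoint cells as possible, each with $g$ positions of $C_A$, numbered $0,\dots,g-1$, and $h$ positions of $C_{A\setminus\{k\}}$, numbered $g,\dots,g+h-1$
\State let $\sigma_k$ map $j$ to $j-1 \bmod (g+h)$ in each cell and fix all other positions; put $T_k=T_{\sigma_k}$
\EndFor
\For{each group of $g$ layers, denoted $w_{k,0},\dots,w_{k,g-1}$ in file $W_{d_k}$, and each $a=0,\dots,h-1$}
\State send $X_a=\sum_{k=1}^K\sum_{b=0}^{g-1}\kappa_{a,b}\,T_k^{\,g+a-b}\,w_{k,b}$
\EndFor
\For{$A\subset[K]$ with $|A|\geq c$}
\State send the sum over $k\in A$ of the (zero padded) vectors of symbols of $W_{d_k}$ at the positions of $C_{A\setminus\{k\}}$ outside the cells of user $k$
\EndFor
\State send further coded symbols until each user has $F$
\end{algorithmic}
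\end{algorithm}

The resulting rate is as follows.

\begin{theorem}\label{thm:ach}
For any $N$, $K$ and $r\geq1$, let $c\in\{1,\dots,K+1\}$ and $f\in[0,1]$ satisfy $fmr\,\E[Y;B<c]\leq\delta$. Then,
\begin{align}\label{ach}
R^*\leq(1-f)m+fmr\Pr(B\geq c).
\end{align}
In particular, $R^*\leq\frac{1-\mu}{\mu}$ for every $r$.
\end{theorem}

\begin{Proof}
Suppose first that $(1-f)m$ is rational. Consider a cell of user $k$, and index the evaluation points by their numbers in this cell, modulo $g+h$. The user evaluates the polynomial $X_a$ at $\alpha_j$ for $0\leq j<g$. For $k'\neq k$, the permutation $\sigma_{k'}$ preserves each set $C_A\cup C_{A\setminus\{k'\}}$ with $k'\in A$. Hence, it preserves the set of positions known to user $k$, and by \eqref{sym} the user can cancel the terms of $k'$. Applying $T_k^j$ to what remains gives
\begin{align}\label{eqs}
\sum_{b=0}^{g-1}\kappa_{a,b}\,v_{j+a-b,b},\quad\text{where } v_{i,b}=T_k^{\,g+i}\big(w_{k,b}(\alpha_{g+i})\big).
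\end{align}
Here $-g<i<g+h$, so the user already knows $v_{i,b}$ unless $0\leq i<h$.

Fix the value $j+a=l$. The equations \eqref{eqs} with this value are indexed by the $a$ with $0\leq a<h$ and $0\leq l-a<g$. Their unknowns are indexed by the $b$ with $0\leq b<g$ and $0\leq l-b<h$. The map $b=l-a$ is a bijection between these index sets. The system is therefore a square submatrix of a Cauchy matrix, and can be solved. Thus, user $k$ learns its file at all positions of all its cells.

In line 9, each $k\in A$ knows all summands but its own. After this line, the number of coded symbols that user $k$ lacks is, up to $o(F)$,
\begin{align}
\sum_{A\ni k,\,|A|<c}fmy_AF=fmr\,\E[Y;B<c]\,F\leq n-F.
\end{align}
Hence, line 11 costs $o(F)$, and the user decodes and undoes the two preliminary steps. Line 6 has rate $h/g$, and line 9 has rate $\sum_{|A|\geq c}fmy_A$. This gives \eqref{ach}.

If $(1-f)m$ is irrational, we increase $f$ by an arbitrarily small amount, which adds an arbitrarily small rate in line 11. For the last claim, take $c=K+1$ and $f=\delta/(r-\mu)$.
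\end{Proof}

\section{Converse for Linear MDS Codes}

We first identify the rate to be matched. Let $\tau$ be the largest $x\in[0,1]$ with $r\,\E\min\{Y,x\}\geq x$. Since $r\E Y=\mu<1$, we have $\tau\leq\mu$ and $r\,\E\min\{Y,\tau\}=\tau$. Equivalently,
\begin{align}\label{tau}
r\,\E(\tau-Y)_+=\delta\tau,\qquad r\,\E(Y-\tau)_+=\mu-\tau.
\end{align}
From now on, $c=\lceil\tau K\rceil$. Then, $r\,\E[Y;B<c]=\tau(1-r\Pr(B\geq c))$. If $f=\delta/(mr\,\E[Y;B<c])$ is at most $1$, Theorem~\ref{thm:ach} gives
\begin{align}\label{target}
R^*\leq m-\frac{\delta}{\tau}=\frac{1-\mu}{\mu}-\Lambda,\qquad\Lambda\triangleq\frac{\delta(\mu-\tau)}{\mu\tau}.
\end{align}

In the rest of this section, $K$ is large enough in terms of $\mu$, and the constants in $O(\cdot)$ depend only on $\mu$. Let $\ell=\lceil\frac2\mu\ln K\rceil$ and $y_s(a)=r\Pr(B_s<a)$.

\begin{lemma}\label{lem:bin}
For $r\geq1+K^{-3}$ and $K-\ell\leq s\leq K$:
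\begin{itemize}
\item[(a)] $\tau\geq\mu/7$, and $\tau\geq\mu/2$ if $r\geq6$;
\item[(b)] $r\Pr(B_s=b)=O(K^{-1/2})$ whenever $|b-\tau K|\leq\sqrt K$;
\item[(c)] $\tau(y_s(c)-\delta)=r\,\E[B_s/s;B_s<c]+O(\ell^2K^{-3/2})$.
\end{itemize}
\end{lemma}

\begin{Proof}
For $r\leq6$, we have $q\geq\mu/6$, so $\Pr(Y<\mu/7)$ is exponentially small in $K$. Since $r\geq1+K^{-3}$, this gives $r\,\E\min\{Y,\mu/7\}\geq\mu/7$. For $r\geq6$, the Chernoff bound gives
\begin{align}\label{chern}
r^2\Pr(Y>\mu/2)\leq r^2(2e/r)^{K\mu/2}\leq36\,(e/3)^{K\mu/2},
\end{align}
so $r\,\E\min\{Y,\mu/2\}\geq\mu-r\Pr(Y>\mu/2)\geq\mu/2$. This proves (a).

For (b), write $r\Pr(B_s=b)=\frac{\mu s}{b}\Pr(B_{s-1}=b-1)$. As a function of $q$, the last probability is largest at $\frac{b-1}{s-1}$. This ratio is bounded away from $0$ and $1$, so Stirling's formula applies.

By \eqref{tau}, the error in (c) is
\begin{align}
r\,\E[\tau-B_s/s;B_s<c]-r\,\E(\tau-Y)_+.
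\end{align}
The first term differs from $r\,\E(\tau-B_s/s)_+$ only through the values $\tau s\leq B_s<\tau K$, which contribute $O(\ell^2K^{-3/2})$ by (b). Now let $B_s$ count the first $s$ of the $K$ trials of $B$. Then, $\E[B_s/s\mid B]=Y$ and $|B_s/s-Y|\leq\ell/K$. Given $B$, the mean of $(\tau-B_s/s)_+$ therefore equals $(\tau-Y)_+$ if $|B-\tau K|>\ell$, and is within $\ell/K$ of it otherwise. Using (b) again proves (c).
\end{Proof}

For the converse, we may assume that each user caches each coded symbol independently with probability $q$. Indeed, this placement can be coupled with the original one so that they differ in $o(F)$ symbols on average, and the server can append these symbols to $X$. All entropies below are conditioned on the placement.

If every symbol in a collection is cached by $b$ out of $s$ users, Shearer's inequality \cite{chung1986} says that an average user holds at least a fraction $b/s$ of its entropy. The next lemma is the main step. It shows that the MDS property raises this fraction to $\tau$ for all the rarely cached symbols together.

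\begin{lemma}\label{lem:key}
Let $r\geq1+K^{-3}$, let $S$ be a set of $s\geq K-\ell$ users, and let $W$ be one file. Let $Z_k^W$ denote the coded symbols of $W$ cached by user $k$, and $G$ those cached by at least $c$ users of $S$. For every discrete random variable $\Xi$,
\begin{align}
\frac1s\sum_{k\in S}H(Z_k^W|G,\Xi)\geq{}&\tau H(W|G,\Xi)\notag\\&-O(K^{-7/6})F-o(F).
\end{align}
\end{lemma}

\begin{Proof}
We compare the placement with one in which about $F$ positions are heavily cached and the others are nearly empty.

\textit{Step 1: Weights.} Since $\tau s$ need not be near an integer, we reweight a few users. Let $L=\lceil K^{1/6}\rceil$, $C_0=\lceil\frac{2}{1-\mu}\rceil$ and $C_1=C_0+\lceil\frac7\mu\rceil$. Take disjoint sets $S_0,S_1\subset S$ of sizes $s_0=s-C_1L$ and $s_1\in[C_0L,C_1L]$. Let $\omega_k$ be $1$ on $S_0$, $1/L$ on $S_1$ and $0$ elsewhere, with total $\Omega=s_0+s_1/L\leq s$. As $s_1$ runs through its range, $\tau\Omega$ increases by at least $1$, in steps of at most $1/L$. We can therefore fix $s_1$ and an integer $\theta$ with
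\begin{align}\label{theta}
\theta\leq\tau\Omega\leq\theta+1/L.
\end{align}
Put $\theta_1=\theta-C_1$. Both $\theta$ and $\theta_1$ are $\tau K-O(L)$.

\textit{Step 2: Reduction to subgroups.} Condition on the set of positions of $G$, and let $\mathcal{C}$ be the group of codewords that vanish on it. For each other position $j$, let $A_j\subset S$ be the set of users caching it. These sets are independent, and their law is invariant under permutations of $S$. For a pattern $\bA=(A_j)$ and a random element $\xi$ of $\mathcal{C}$, let $\xi_k$ be the restriction of $\xi$ to $\{j:k\in A_j\}$, and define
\begin{align}
\Delta(\xi)=\theta H(\xi)-\sum_k\omega_kH(\xi_k),\quad\Psi(\bA)=\max_\xi\Delta(\xi).
\end{align}
Given the placement, $G$ and $\Xi$, the codeword of $W$ lies in a known coset of $\mathcal{C}$. Hence,
\begin{align}\label{defect}
\theta H(W|G,\Xi)-\sum_k\omega_kH(Z_k^W|G,\Xi)\leq\E\Psi(\bA).
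\end{align}

The maximum is attained by the uniform law on a subgroup. This is an entropy form of the Brascamp--Lieb inequality for finite abelian groups \cite{christ2013}, and we include the standard doubling argument. Let $\xi$ be a maximizer of largest entropy, and $\xi'$ an independent copy. We have
\begin{align}
2H(\xi_k)\geq H(\xi_k+\xi_k')+H(\xi_k|\xi+\xi'),
\end{align}
with equality when $\xi_k,\xi_k'$ are replaced by $\xi,\xi'$. So $2\Delta(\xi)\leq\Delta(\xi+\xi')+\Psi(\bA)$, and $\xi+\xi'$ is also a maximizer. Thus, $H(\xi+\xi')\leq H(\xi)=H(\xi+\xi'|\xi')$, i.e., $\xi+\xi'$ is independent of $\xi'$. The law of $\xi$ is then invariant under adding any difference of two points of its support. It is therefore uniform on a coset, which we translate to a subgroup.

\textit{Step 3: A comparison rule.} For a subgroup $\cH\subset\mathcal{C}$, let $\cH_k(\bA)$ consist of its elements that vanish on $\{j:k\in A_j\}$. By Step 2,
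\begin{align}
\Psi(\bA)=\max_{\cH}\Big[(\theta-\Omega)\log|\cH|+\sum_k\omega_k\log|\cH_k(\bA)|\Big].
\end{align}
We now argue as in \cite{topkis1978}. Let $\cH$ and $\cH'$ be optimal for $\bA$ and $\bA'$. The sum of $\cH_k(\bA)$ and $\cH'_k(\bA')$ lies in $(\cH+\cH')_k(\bA\cap\bA')$, and their intersection is $(\cH\cap\cH')_k(\bA\cup\bA')$. For any two subgroups, the product of their sizes equals the product of the sizes of their sum and intersection. Hence,
\begin{align}\label{super}
\Psi(\bA)+\Psi(\bA')\leq\Psi(\bA\cap\bA')+\Psi(\bA\cup\bA').
\end{align}

Fix $j$, a set $U\subset S$, and all of $\bA$ except $A_j\cap U$. Let $\psi(x)$ be the average of $\Psi$ when $A_j\cap U$ is a uniform subset of $U$ of size $x$. The function $\psi$ is nonincreasing. Applying \eqref{super} to two $x$-subsets with $x-1$ common elements, and averaging, shows that it is convex. Jensen's inequality now gives the following rule. Suppose that the law of $A_j$ is invariant under permutations of $U$. If we redraw $A_j\cap U$ as a uniform subset of a random size, whose conditional mean is at most the old size, then $\E\Psi$ does not decrease.

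\textit{Step 4: Redrawing the placement.} We apply the rule three times to each $A_j$, independently over $j$.
\begin{itemize}
\item[(i)] With $U=S$, replace the size $b$ by $\theta_1$ with probability $\min\{1,b/\theta_1\}$, and by $0$ otherwise.
\item[(ii)] With $U=S_1$, replace the size $x_1$ by a random multiple $x_1'$ of $L$ in $[0,s_1]$ with mean $\min\{x_1,L\lfloor s_1/L\rfloor\}$.
\item[(iii)] With $U=S_0$, replace the size $x_0$ by $\theta-x_1'/L$ with probability $x_0/(\theta-x_1'/L)$, and by $0$ otherwise.
\end{itemize}
The last move is possible since $x_0\leq\theta_1\leq\theta-x_1'/L\leq s_0$. Call $j$ \textit{full} if the first alternative occurs in (iii). The users at a full position have total weight exactly $\theta$. By the weighted form of Shearer's inequality, $\sum_k\omega_kH(\xi_k)$ is at least $\theta$ times the entropy of $\xi$ on the full positions.

Let $Q$ be the number of positions that are full or belong to $G$. By the MDS property, at most $(F-Q)_+$ symbols of entropy remain in $\xi$ once its values on the full positions are known. So $\Psi\leq\theta(F-Q)_+$ for the redrawn pattern. Removing the conditioning on the positions of $G$, we get for the original pattern
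\begin{align}\label{psiQ}
\E\Psi(\bA)\leq\theta\,\E(F-Q)_+.
\end{align}

\textit{Step 5: Counting.} Let $\nu F$ be the expected number of positions outside $G$ that are nonempty after (i). Then, $\nu\theta_1=r\,\E[\min\{B_s,\theta_1\};B_s<c]\leq\mu s$, so $\nu=O(1)$. Since $c-\theta_1=O(L)$, Lemma~\ref{lem:bin} gives
\begin{align}\label{nu}
\nu\theta_1/s=\tau(y_s(c)-\delta)+O(L^2K^{-3/2}).
\end{align}

Condition on a position being of this kind, and let $p$ be the probability that it becomes full. The size $x_1$ is hypergeometric, with mean $s_1\theta_1/s\leq\mu s_1$ and variance at most $s_1$. Since $L\leq(1-\mu)s_1/2$, Chebyshev's inequality gives $\Pr(x_1>s_1-L)=O(1/L)$. Move (ii) lowers the mean only on this event, and by at most $L$. Thus,
\begin{align}
\E[x_0+x_1'/L]\geq\theta_1\Omega/s-O(1/L).
\end{align}
By (iii), $\theta p=\E x_0+\E[x_1'/L;\text{full}]$. This implies first that $p\geq\frac{\theta_1s_0}{\theta s}=1-O(L/K)$, and then, as $x_1'/L\leq C_1$, that
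\begin{align}
\theta p\geq\E[x_0+x_1'/L]-C_1(1-p)\geq\frac{\theta_1\Omega}{s}-O(1/L).
\end{align}
We multiply by $\nu$ and use \eqref{nu} and \eqref{theta}, noting that $y_s(c)-\delta=O(1)$ by \eqref{nu}. The result is
\begin{align}
\theta\nu p\geq\theta(y_s(c)-\delta)-O(K^{-1/6}).
\end{align}
Therefore, $\E Q=(r-y_s(c)+\nu p)F\geq(1-O(K^{-7/6}))F$. As $Q$ is binomial with $n$ trials, \eqref{psiQ} is at most $O(K^{-1/6})F+o(F)$.

Finally, divide \eqref{defect} by $\Omega$, and use $\theta/\Omega\geq\tau-O(K^{-7/6})$ and $H(W)=F$. Averaging over all choices of $S_0$ and $S_1$ with the fixed sizes replaces $\omega_k/\Omega$ by $1/s$.
\end{Proof}

We are now ready to prove the converse.

\begin{theorem}\label{thm:conv}
Fix $\mu\in(0,1)$, and let $N\geq K$ with $K$ large enough. For every $r\geq1+K^{-3}$,
\begin{align}\label{conv}
R^*\geq\frac{1-\mu}{\mu}-\Lambda-O(K^{-7/6}\log K).
\end{align}
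For $1\leq r<1+K^{-3}$, we have $R^*\geq\frac{1-\mu}{\mu}-O(K^{-2})$.
\end{theorem}

\begin{Proof}
Let $R$ be achievable, and let user $k$ request $W_k$. By Fano's inequality, $H(W_k|X,Z_k)=o(F)$. For $r<1+K^{-3}$, we use the bound \cite[Lemma 2]{yu2019}
\begin{align}
RF\geq\sum_{k=1}^KH(W_k|Z_1,\dots,Z_k,W_1,\dots,W_{k-1})-o(F).\notag
\end{align}
Counting the cached symbols shows that the $k$th term is at least $(r(1-q)^k-\delta)F\geq((1-\mu)^k-K^{-3})F$. This proves the second claim.

Now let $r\geq1+K^{-3}$. For $I\subset[K]$ with $|I|=i\leq\ell$, put $S=[K]\setminus I$ and $s=K-i$. Let $W_I$ be the files indexed by $I$, and $W_{I^c}$ all other files. Let $G_{S,a}$ be the coded symbols, of all files, that are cached by at least $a$ users of $S$. Define
\begin{align}
u_I(a)=\tfrac1FH(W_I|X,G_{S,a},W_{I^c}),\quad c\leq a\leq s+1,
\end{align}
and let $u_i(a)$ be its average over all $I$ of size $i$. We bound $u_{i+1}$ in terms of $u_i$.

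Take $k\in S$ and $c\leq a\leq s$, and put $I'=I\cup\{k\}$ and $S'=S\setminus\{k\}$. Observe that $Z_k\cup G_{S',a}=Z_k\cup G_{S,a}$. Revealing first $Z_k$ and then $W_k$ gives
\begin{align}
Fu_{I'}(a)\leq{}&H(Z_k|G_{S',a},W_{I'^c})+H(W_k|X,Z_k)\notag\\
&+H(W_I|X,Z_k,G_{S,a},W_{I^c})\notag\\
\leq{}&(i+1)q\,y_{s-1}(a)F+o(F)\notag\\
&+Fu_I(a)-H(Z_k|X,G_{S,a},W_{I^c}),\label{step}
\end{align}
where the first entropy is bounded by counting symbols. By the chain rule, the last entropy is at least
\begin{align}
&\sum_{b=c}^{a-1}H\big(Z_k\cap(G_{S,b}\setminus G_{S,b+1})\,\big|\,X,G_{S,b+1},W_{I^c}\big)\notag\\
&\qquad+H(Z_k|X,G_{S,c},W_{I^c}).\label{levels}
\end{align}

We average \eqref{levels} over $k\in S$. By Shearer's inequality, the term with index $b$ contributes at least $\frac bs(u_I(b+1)-u_I(b))F$. For the last term, we apply Lemma~\ref{lem:key} to the files in $I$ one at a time, with $\Xi$ consisting of $X$, $G_{S,c}$, $W_{I^c}$ and the preceding files. By the chain rule, this term contributes at least $(\tau u_I(c)-O(\ell K^{-7/6}))F$ for large $F$. Averaging \eqref{step} over $I$ and $k$, we obtain
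\begin{align}
u_{i+1}(a)\leq{}&(i+1)q\,y_{s-1}(a)+\mathcal{L}(u_i)+O(\ell K^{-7/6}),\label{rec}\\
\mathcal{L}(u)\triangleq{}&(1-\tau)u(c)+\sum_{b=c}^{a-1}\Big(1-\frac bs\Big)\big(u(b+1)-u(b)\big).\notag
\end{align}
Since $c/s\geq\tau$, the coefficients of $u(c),\dots,u(a)$ in $\mathcal{L}(u)$ are nonnegative, and they sum to $1-\tau$. Moreover, by Lemma~\ref{lem:bin}(c),
\begin{align}
\mathcal{L}(y_s-\delta)&=r\,\E[1-B_s/s;B_s<a]-\delta+O(\ell^2K^{-3/2})\notag\\
&=(1-q)y_{s-1}(a)-\delta+O(\ell^2K^{-3/2}).\label{Ly}
\end{align}

Define $m_0=D_0=0$ and
\begin{align}
m_{i+1}&=(1-q)(1+m_i),\\
D_{i+1}&=\delta q(1+m_i)+(1-\tau)D_i+\eta,
\end{align}
where $\eta=O(\ell K^{-7/6})$ bounds the error in \eqref{rec} plus $\ell$ times the error in \eqref{Ly}. We claim that
\begin{align}\label{ind}
u_i(a)\leq(i-m_i)\big(y_{K-i}(a)-\delta\big)+D_i
\end{align}
for $i\leq\ell$ and $c\leq a\leq K-i+1$. This is trivial for $i=0$. For the induction step, note that $0\leq i-m_i\leq\ell$, insert \eqref{ind} into \eqref{rec}, and use \eqref{Ly}. The coefficient of $y_{s-1}(a)$ becomes
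\begin{align}
(i+1)q+(i-m_i)(1-q)=i+1-m_{i+1}.
\end{align}
This exceeds $i-m_i$ by $q(1+m_i)$, which accounts for the first term of $D_{i+1}$ and proves the claim.

Take $i=\ell$ and $a=K-\ell+1$. Then, $G_{S,a}$ is empty, so $u_\ell(a)\geq\ell-R-o(1)$, while $y_{K-\ell}(a)-\delta=1$. Hence, $R\geq R_\ell$, where $R_i\triangleq m_i-D_i$. Since $q+\delta q=\mu$,
\begin{align}
R_{i+1}=(1-\mu)(1+R_i)-(\mu-\tau)D_i-\eta.
\end{align}
Also, $q(1+m_i)\leq1$ gives $D_i\leq(\delta+\eta)/\tau$. Summing the geometric series,
\begin{align}
R_\ell\geq\frac{1-\mu}{\mu}\big(1-(1-\mu)^\ell\big)-\Lambda-\frac\eta\tau.
\end{align}
As $(1-\mu)^\ell\leq K^{-2}$ and $\tau\geq\mu/7$, this proves \eqref{conv}.
\end{Proof}

\section{Optimal Coding Gain}

Let $\zeta$ be a standard normal variable, with distribution function $\Phi$, and let $\Gamma(z)=\E(z-\zeta)_+=\int_{-\infty}^z\Phi$. This is an increasing bijection from $\mathbb{R}$ to $(0,\infty)$. Define
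\begin{align}
\gamma(\lambda)=\Gamma(z)\Gamma(-z),\quad\text{where }\Gamma(z)=\lambda,
\end{align}
and $\gamma(0)=\gamma(\infty)=0$. The following is our main result.

\begin{theorem}\label{thm:main}
Fix $\mu\in(0,1)$, and let $K\to\infty$ with $N\geq K$ and $M=\mu N$. Let $r\geq1$ depend on $K$, with $(r-1)\sqrt{K\mu/(1-\mu)}\to\lambda\in[0,\infty]$. Then, the optimal rate over linear MDS codes and arbitrary delivery schemes satisfies
\begin{align}\label{main}
\frac{K(1-\mu)}{R^*(M,N,K,r)}=K\mu+\gamma(\lambda)+o(1).
\end{align}
The supremum of the left hand side over all $r\geq1$ is $K\mu+\frac1{2\pi}+o(1)$, and this value is attained with $\lambda=1/\sqrt{2\pi}$.
\end{theorem}

\begin{Proof}
Equation \eqref{main} is equivalent to
\begin{align}\label{equiv}
R^*=\frac{1-\mu}{\mu}-\frac{(1-\mu)\gamma(\lambda)}{K\mu^2}+o(1/K).
\end{align}
By passing to subsequences, we may assume that one of the cases below holds for all $K$. Recall that $R^*\leq\frac{1-\mu}{\mu}$ always. If $r<1+K^{-3}$, then $\lambda=0$, and Theorem~\ref{thm:conv} gives \eqref{equiv}. Otherwise, by \eqref{tau},
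\begin{align}\label{Lam}
\Lambda=\frac{r^2}{\mu\tau^2}\,\E(\tau-Y)_+\,\E(Y-\tau)_+.
\end{align}
If $r\geq6$, then $\lambda=\infty$, and $\Lambda$ is exponentially small by \eqref{chern} and $\tau\geq\mu/2$. Again \eqref{equiv} follows.

In the remaining case, $q\in[\mu/6,\mu]$. Put $\sigma^2=q(1-q)/K$, $\zeta_K=(Y-q)/\sigma$ and $z_K=(\tau-q)/\sigma$. The variables $\zeta_K$ converge in law to $\zeta$ and have bounded fourth moments. We may assume that $z_K\to z\in[-\infty,\infty]$. The first identity in \eqref{tau} reads
\begin{align}\label{dz}
\delta\tau=r\sigma\,\E(z_K-\zeta_K)_+.
\end{align}

If $z=-\infty$ or $z=\infty$, then one of $\E(z_K-\zeta_K)_+$ and $\E(\zeta_K-z_K)_+$ is $O(|z_K|^{-3})$, and the other is $|z_K|+O(1)$. So \eqref{dz} gives $\lambda=0$ or $\lambda=\infty$, respectively, and \eqref{Lam} gives $\Lambda=o(1/K)$, as required.

If $z$ is finite, then \eqref{dz} shows that $r\to1$, that $q$ and $\tau$ tend to $\mu$, and that $\lambda=\Gamma(z)$. By \eqref{Lam}, $K\Lambda\to(1-\mu)\Gamma(z)\Gamma(-z)/\mu^2$. Furthermore, $\E[Y;B<c]\to\mu\Phi(z)>0$, so the fraction $f$ used for \eqref{target} tends to $0$. Thus, \eqref{target} and \eqref{conv} both apply, and together they give \eqref{equiv}.

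Finally, $\Gamma$ is log-concave, being the convolution of the log-concave function $x_+$ with the normal density. Hence, $\Gamma(z)\Gamma(-z)\leq\Gamma(0)^2=\frac1{2\pi}$. The claim on the supremum follows, since every sequence of choices of $r$ has a subsequence along which $\lambda$ exists.
\end{Proof}

We close this section with two complements. The first shows that the new delivery is needed to obtain any constant part of the gap.

\begin{theorem}
For fixed $\mu\in(0,1)$, there is an $\epsilon>0$ such that, for all large $K$, all $N\geq K$ and all $r\geq1$, the rate in \eqref{wu} satisfies $R_{\mathrm{dec}}\geq\frac{1-\mu}{\mu}-e^{-\epsilon K}$.
\end{theorem}

\begin{Proof}
For $r\geq6$, we use $\chi\geq Y\chi/\mu-(Y/\mu-1)_+$ and $mr\leq r^2/\mu$. This gives $R_{\mathrm{dec}}\geq\frac{1-\mu}{\mu}-\frac{r^2}{\mu^2}\Pr(Y>\mu)$, and \eqref{chern} applies.

For $r\leq6$, put $x=\mu/(r+1-\mu)$. By \eqref{wu}, $mr\,\E[Y(1-\chi)]=\delta$. Since $1-\chi\leq Y(1-\chi)/x$ whenever $Y\geq x$,
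\begin{align}
R_{\mathrm{dec}}\geq mr-\frac\delta x-mr\Pr(Y<x).
\end{align}
Here $mr-\delta/x=\frac{1-\mu}{\mu}$ and $q-x\geq\mu(1-\mu)/42$, so Hoeffding's inequality completes the proof.
\end{Proof}

The second shows that the MDS assumption cannot be dropped from the converse. That coded prefetching can reach $R_{\mathrm{u,cen}}$ without knowing the active users is due to \cite{tuninetti2026}. We only add that this is compatible with caching uniformly random coded symbols.

\begin{theorem}
Let $t=K\mu\in\{1,\dots,K-1\}$ and $r\geq t$. If linear $(rF,F)$ array codes that are not MDS are allowed, then the same placement procedure achieves every rate above $R_{\mathrm{u,cen}}+Kt^2/r$.
\end{theorem}

\begin{Proof}
Let $F=Ku$. Over a large field, identify the linear functionals of a file with $V=V_1\otimes\dots\otimes V_t$, where $\dim V_i=(K-i+1)u$. In $V_i$, choose $(K-i)u+n/t$ vectors such that any $\dim V_i$ of them form a basis. Let $V_i'$ be the span of the first $(K-i)u$, and call the others labels of type $i$. The coded symbol with label $v$ of type $i$ consists of the functionals
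\begin{align}
V_1'\otimes\dots\otimes V_{i-1}'\otimes v\otimes V_{i+1}\otimes\dots\otimes V_t.
\end{align}
This space has dimension $\dim V/F$, as required.

Fix a requested file. With high probability, each user has $u+o(u)$ labels of each type, and shares at most $Kqu+o(u)$ of them with other users. Since $n/t\geq Ku$, the server can send at most $K^2tqu+o(u)=t^2F/r+o(F)$ symbols, so that the users have disjoint sets of $u$ labels of each type. For all requested files, this costs a rate of at most $Kt^2/r$.

Let $U_{k,i}$ be the span of these labels of type $i$ at user $k$. Since $V_j=V_j'\oplus U_{k,j}$ for all $j$, induction on $i$ shows that user $k$ knows $V_1\otimes\dots\otimes U_{k,i}\otimes\dots\otimes V_t$. Also, $V_i$ is the direct sum of the $U_{k,i}$ over any $K-i+1$ users. Expanding one factor at a time,
\begin{align}
V=\bigoplus_{k_1,\dots,k_t\text{ distinct}}U_{k_1,1}\otimes\dots\otimes U_{k_t,t}.
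\end{align}
Each summand has dimension $u^t$ and is known to users $k_1,\dots,k_t$. Grouping the summands by $\{k_1,\dots,k_t\}$ gives the placement of \cite{maddah2014}, whose delivery has rate $R_{\mathrm{u,cen}}$.
\end{Proof}

\section{Numerical Results}

\subsection{Finite Number of Users}

For $q=\frac12$, even $K$ and $c=K/2+1$, we have $\E[Y;B<c]=\frac14$. Theorem~\ref{thm:ach} then applies with $f=4\delta/r$ whenever $r\leq\frac43$. Table~\ref{tab} lists the resulting rate $R$ for four networks with $r=2\mu$ and $N\geq K$. The last column is the excess gain $K(1-\mu)/R-K\mu$. In the last three rows, $r$ is close to the best value in Theorem~\ref{thm:main}, and the excess approaches $\frac1{2\pi}\approx0.159$.

\begin{table}[h]
\centering
\caption{Rate of Algorithm~\ref{alg} for $r=2\mu$.}
\label{tab}
\begin{tabular}{cccccc}
\hline
$K$ & $\mu$ & $R_{\mathrm{u,dec}}$ & $R$ & $R_{\mathrm{u,cen}}$ & excess\\
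\hline
$8$ & $0.6$ & $0.6662$ & $0.6240$ & $0.5600$ & $0.329$\\
$100$ & $0.52$ & $0.9231$ & $0.9198$ & $0.9057$ & $0.186$\\
$400$ & $0.51$ & $0.96078$ & $0.95997$ & $0.95610$ & $0.172$\\
$10^4$ & $0.502$ & $0.992032$ & $0.992000$ & $0.991834$ & $0.162$\\
\hline
\end{tabular}
\end{table}

\subsection{Uncertain Number of Users}

The placement depends on $K$ only through the choice of $r$. If $r$ is tuned to $K_0$ users and $K$ users arrive, Theorem~\ref{thm:main} applies with $\lambda=\sqrt{K/(2\pi K_0)}$. For $K/K_0=\frac14$, $1$ and $4$, we get $\gamma\approx0.138$, $0.159$ and $0.126$. Thus, in a large network, an error by a factor of four in the expected number of users leaves more than three quarters of the improvement.

\section{Conclusion}

We determined the optimal rate of linear MDS coded prefetching up to $o(1/K)$, for a fixed cache fraction and $N\geq K$. With the best code, code rate and delivery, it closes a fraction $\frac{1}{2\pi}+o(1)$ of the gap between the uncoded decentralized and centralized rates. The cases of $N<K$, nonlinear MDS codes, and achievability over small fields remain open.

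\end{document}
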